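# Conditional least favorability of the uniform distribution and exact tests of concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of the concavity of a distribution function, or of an ordinal dominance curve, compare an empirical estimate with its least concave majorant. We prove that, conditionally on the majorant, the entire difference between the two is stochastically largest under the uniform distribution, at every sample size. This yields tests that are valid in finite samples for every $L^p$-norm and need no tuning parameter, even in two-sample cases where no least favorable limiting distribution exists. Under mild conditions, their rejection probability tends to the nominal level at every concave function with an increasing affine piece. With the uniform norm, the one-sample test attains the local minimax separation rate around every concave distribution function, up to constants that do not depend on that function.

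## 1 Introduction

Let $\mathcal F$ be the set of continuous distribution functions on $\mathbf R^+=[0,\infty)$ that vanish at zero. Let $F_n$ be the empirical distribution function of independent draws $X_1,\dots,X_n$ from some $F\in\mathcal F$. The hypothesis that $F$ is concave is commonly tested with the statistic
$$S_{n,p}=\sqrt n\,\|\mathcal MF_n-F_n\|_p,\qquad p\in[1,\infty],\tag{1}$$
where $\mathcal MF_n$ is the least concave majorant (LCM) of $F_n$. The null distribution of $S_{n,p}$ depends on where $F$ is affine. Existing calibrations either guard against the worst case or try to estimate this dependence.

This paper shows that neither is necessary. Given $\mathcal MF_n$, the function $\mathcal MF_n-F_n$ is stochastically dominated by its counterpart under uniformity, whose conditional law is explicit. Comparing $S_{n,p}$ with that law gives a test that controls size for every $n$ and $p$ (Theorem 1). For $F$ supported in $[0,1]$, its rejection probability tends to the nominal level whenever the null limit of $S_{n,p}$ is nondegenerate (Theorem 2). For $p=\infty$, it detects violations of concavity near any concave $F_0$ at the best rate available to a test that is told $F_0$ (Theorem 3).

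Earlier results on least favorability are unconditional. Kulikov and Lopuhaä (2004, 2008) obtained it at fixed $n$ for $p=\infty$, and for $L^p$-norms taken with respect to $F$ or $F_n$. Beare (2021), our starting point, obtained it for the limiting distribution of (1), for all $p$, when $F(1)=1$. His proof splits the limit into independent pieces indexed by the affine segments of $F$. We use the observed segments of $\mathcal MF_n$ instead. Unconditional critical values can be very conservative away from uniformity. Fang (2019) addressed this with a bootstrap test, which has two tuning sequences and an asymptotic justification.

The two-sample problem is harder. Likelihood ratio ordering of two distributions amounts to concavity of their ordinal dominance curve (ODC), and Carolan and Tebbs (2005) proposed testing it with an analogue of (1). Beare and Moon (2015) showed that equality of the two distributions is asymptotically least favorable when $p\le2$. They also showed that for $p>2$ the limiting distributions diverge along a sequence of concave ODCs, so that no fixed critical value is valid. Beare and Shi (2019) gave a bootstrap test based on an estimated contact set. Theorems 1 and 2 cover the two-sample problem too. After conditioning, the threshold at $p=2$ disappears and validity holds in finite samples.

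One application of these tests is the detection of p-hacking (Elliott, Kudrin and Wüthrich, 2022), where the observations come from heterogeneous studies. The one-sample version of Theorem 1 requires only a joint density that is nonincreasing in each argument. It therefore covers p-values that are independent with concave distribution functions given the true effects, however those effects depend on one another.

Several ideas are borrowed. Conditioning on the active constraints goes back to Bartholomew (1961). It was developed for likelihood ratio statistics with finitely many Gaussian, or asymptotically Gaussian, inequalities by Wollan and Dykstra (1986), Al Mohamad et al. (2020) and Cox and Shi (2023). The decomposition of a path with exchangeable increments into excursions below its LCM is classical; see Spitzer (1956), Groeneboom (1983), Groeneboom and Pyke (1983) and Abramson and Pitman (2011). Monotonicity of rank probabilities under likelihood ratio ordering is due to Savage (1956). Multiscale tests of monotonicity that are valid in finite samples and adapt to smoothness were given by Dümbgen and Walther (2008) and, for regression, by Akakpo, Balabdaoui and Durot (2014). Those tests use different statistics and are calibrated at a single worst case. Our formulation of local optimality is in the spirit of Balakrishnan and Wasserman (2019).

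We use the following notation. We write $\mathcal D\theta=\mathcal M\theta-\theta$, $\mathrm{id}$ for the identity map, $\mathbb B$ for a Brownian bridge, and $\operatorname{osc}_I\theta=\sup_I\theta-\inf_I\theta$. For a compact interval $I$, $L_I\theta$ is the affine function agreeing with $\theta$ at the endpoints of $I$. Thus $|\theta-L_I\theta|\le\operatorname{osc}_I\theta$ on $I$. The empirical distribution function of the coordinates of a vector $x$ is $H_x$. Vectors are ordered coordinatewise, with minimum $x\wedge y$ and maximum $x\vee y$. We write $\mu\preceq\nu$ if $\int\psi\,\mathrm d\mu\le\int\psi\,\mathrm d\nu$ for all bounded nondecreasing Borel $\psi$. By Strassen's theorem, this means that a draw from $\mu$ can be coupled to lie below a draw from $\nu$.

## 2 Results

We treat the two problems together. In the two-sample problem there is a second, independent sample $Y_1,\dots,Y_m$ from a continuous distribution. Applying its distribution function to all observations leaves the comparisons between samples unchanged almost surely. We may therefore take the $Y_l$ to be uniform on $[0,1]$, with empirical distribution function $G_m$. The distribution function $F$ of the $X_i$ is then the ODC. It satisfies $F(1)=1$, and we assume $F\in\mathcal F$. In the one-sample problem we put $m=\infty$ and $G_m=\mathrm{id}$. In both problems, define
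$$\xi=\big(G_m(X_{(1)}),\dots,G_m(X_{(n)})\big),\qquad M=\mathcal MH_\xi,\qquad S_{n,p}=\sqrt n\,\|M-H_\xi\|_p .$$
When $m=\infty$ we have $H_\xi=F_n$. When $m<\infty$, $H_\xi$ is the right-continuous empirical ODC.

The function $M$ is piecewise affine, with vertices $(v_j,i_j/n)$ satisfying $0=v_0<\dots<v_J$ and $0\le i_0<\dots<i_J=n$. We call $[v_{j-1},v_j]$ its $j$th face, and put
$$d_j=v_j-v_{j-1},\qquad N_j=i_j-i_{j-1},\qquad h_j=N_j/n,\qquad A_j=md_j .$$

**Definition 1.** Let $\mathcal X_M$ be the set of vectors $0\le x_1\le\dots\le x_n$ with $\mathcal MH_x=M$, where the coordinates must lie in $\{0,1/m,\dots,1\}$ if $m<\infty$. Let $Q_M$ be the uniform distribution on $\mathcal X_M$. A Borel function $T$ is a *monotone statistic* if it is nondecreasing on each $\mathcal X_M$. Its *conditional p-value* is
$$\pi_T=Q_M\{x:T(x)\ge T(\xi)\}.$$
We write $\pi_{n,p}$ for the conditional p-value of $S_{n,p}$.

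On $\mathcal X_M$, the function $\mathcal DH_x=M-H_x$ increases pointwise with $x$. Every nondecreasing functional of $\mathcal DH_x$ is therefore a monotone statistic. This includes all weighted $L^p$-norms, even with weights that depend on $M$.

The next result identifies $\mathcal X_M$ as a polytope or a finite set. Define
$$E_{N,A}=\{y:\ y_1\le\dots\le y_N=1,\ y_i\ge i/N\text{ for all }i\},$$
where the coordinates are multiples of $1/A$ if $A<\infty$ and arbitrary reals if $A=\infty$. Let $\mu_{N,A}$ be the uniform distribution on $E_{N,A}$. Let $e_y=\mathrm{id}-H_y$ on $[0,1]$.

**Proposition 1.** *The set $\mathcal X_M$ consists of the vectors with $x_i=0$ for $i\le i_0$ and*
$$x_{i_{j-1}+i}=v_{j-1}+d_jy^j_i\quad(1\le i\le N_j,\ 1\le j\le J),\qquad y^j\in E_{N_j,A_j}.\tag{2}$$
*Under $Q_M$ the $y^j$ are independent with laws $\mu_{N_j,A_j}$. With $\zeta_j=\sqrt{N_j}\,\|e_{y^j}\|_p$,*
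$$\sqrt n\,\|M-H_x\|_p=\begin{cases}\Big(\sum_jd_jh_j^{p/2}\zeta_j^p\Big)^{1/p}&\text{if }p<\infty,\\ \max_j h_j^{1/2}\zeta_j&\text{if }p=\infty.\end{cases}\tag{3}$$

Formula (3) is a finite-sample counterpart of Proposition 1 of Beare (2021), with observable $d_j$ and $h_j$. It is easy to simulate. A draw from $\mu_{N,\infty}$ is obtained by normalizing $N$ exponential variables to sum to one, then taking the unique cyclic shift whose partial sums lie in $E_{N,\infty}$. A draw from $\mu_{N,A}$ with $A<\infty$ is a uniform lattice path below a diagonal, and can be generated by recursive path counting.

Our comparison tool is the inequality of Holley (1974) and Preston (1974).

**Lemma 1.** *Let $\nu_1,\nu_2$ be probability measures on $\mathbf R^k$ with densities $\varphi_1,\varphi_2$ relative to a product of $\sigma$-finite measures. If $\varphi_1(x)\varphi_2(y)\le\varphi_1(x\wedge y)\varphi_2(x\vee y)$ for all $x,y$, then $\nu_1\preceq\nu_2$.*

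Conditional least favorability is established by the first of our three main results.

**Theorem 1.** *Let $F\in\mathcal F$ be concave. In both problems and for all sample sizes,*
$$\mathrm{Law}(\xi\mid M)\preceq Q_M\quad\text{almost surely},\tag{4}$$
*with equality if $F$ is uniform on $[0,1]$. Consequently, for every monotone statistic $T$ and every $\alpha\in(0,1)$,*
$$P(\pi_T\le\alpha\mid M)\le\alpha\quad\text{almost surely}.\tag{5}$$
*In the one-sample problem, (4) and (5) hold whenever $(X_1,\dots,X_n)$ has a density on $(0,\infty)^n$ that is nonincreasing in each argument. In that problem, $P(\pi_{n,p}\le\alpha)=\alpha(1-1/n!)$ for independent uniform observations.*

No bound on the slope of $F$ is needed, and in the one-sample problem the support may be unbounded. By (4) and exchangeability, (5) also holds for the Monte Carlo p-value $(1+\#\{b:T(x^b)\ge T(\xi)\})/(B+1)$ computed from $B$ independent draws $x^b$ from $Q_M$.

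To study the test further we need some facts about a single face.

**Lemma 2.** *Let $y$ have law $\mu_{N,A}$.*

*(i) $E\|e_y\|_\infty^4\le C(1/N+1/A)^2$ for a universal constant $C$. If $A=\infty$, then $P(\|e_y\|_\infty\ge t)\le2e^{-Nt^2/2}$ for $t>0$.*

*(ii) If $N\to\infty$ and $N/A\to\kappa\in[0,\infty)$, then $\sqrt N\|e_y\|_p\to_{\mathrm d}\sqrt{1+\kappa}\,\|\max\mathbb B-\mathbb B\|_p$ for each $p\in[1,\infty]$. The limit has no atoms.*

The second main result shows that (5) is asymptotically an equality far beyond the uniform distribution.

**Theorem 2.** *Let $F\in\mathcal F$ satisfy $F(1)=1$, and let $p\in[1,\infty]$. In the two-sample problem, suppose that $n/m$ has a finite limit as $n\to\infty$.*

*(i) Suppose $F$ is concave, and is affine with positive slope on some interval. In the two-sample problem, suppose also that $F$ is Lipschitz. Then $P(\pi_{n,p}\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

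*(ii) If $F$ is not concave, then $\pi_{n,p}\to0$ in probability.*

By Proposition 1 of Beare (2021), part (i) covers every concave $F$ on $[0,1]$ for which the one-sample statistic has a nondegenerate limit. There may be infinitely many affine pieces, and they need not end in kinks.

We turn to power in the one-sample problem with $p=\infty$. Fix a concave $F_0\in\mathcal F$, with probability measure $P_0$. The alternatives near $F_0$ that violate concavity by at least $\delta$ are
$$\mathcal A(F_0,\delta)=\{F\in\mathcal F:\ \|F-F_0\|_\infty\le2\delta,\ \|\mathcal DF\|_\infty\ge\delta\}.$$
Every nonconcave $F\in\mathcal F$ lies in such a set: take $F_0=\mathcal MF$ and $\delta=\|\mathcal DF\|_\infty$. For a compact interval $I$, let $\operatorname{gap}(I)=\max_I(F_0-L_IF_0)$.

**Definition 2.** For $\varepsilon>0$, let
$$\Lambda_n(\varepsilon)=\sup\sum_I\exp\big(-n\varepsilon^2/P_0(I)\big),$$
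where the supremum is over finite families of nonoverlapping compact intervals with $P_0(I)>0$ and $\operatorname{gap}(I)\le\varepsilon$. The *critical radius* at $F_0$ is
$$r_n=r_n(F_0)=\inf\{\varepsilon>0:\Lambda_n(\varepsilon)\le1/2\}.$$

**Proposition 2.** *For every concave $F_0\in\mathcal F$, we have $0<r_n\le\sqrt{2/n}$ and $\liminf_n (n/\log n)^{2/3}r_n>0$. If $F_0$ is affine with positive slope on some interval, then $r_n\asymp n^{-1/2}$. If $F_0(1)=1$ and $-F_0''$ is bounded and bounded away from zero on $(0,1)$, then $r_n\asymp(n^{-1}\log n)^{2/3}$.*

The last rate is the one in the theorem of Kiefer and Wolfowitz (1976). The third main result shows that $r_n$ is the detection threshold at every $F_0$, and that the conditional test attains it.

**Theorem 3.** *There is a universal constant $c>0$ such that the following statements hold in the one-sample problem, for every $n$ and every concave $F_0\in\mathcal F$.*

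*(i) For all $\delta>0$ and $F\in\mathcal A(F_0,\delta)$,*
$$P_F\big(\pi_{n,\infty}\le8e^{-c\delta/r_n}\big)\ge1-8e^{-c\delta/r_n}.$$

*(ii) Suppose $n\ge3$, $r_n\ge24n^{-1}\log n$ and $0<\delta\le r_n/100$. Any test that rejects with probability at most $\alpha$ under $F_0$ rejects with probability at most $\alpha+9\sqrt{\delta/r_n}$ under some $F\in\mathcal A(F_0,\delta)$.*

By Proposition 2, the condition on $r_n$ in (ii) holds for each $F_0$ once $n$ is large. Fix a level $\alpha$ and a target power in $(\alpha,1)$. The conditional test reaches that power at a separation within a constant factor of the best possible, and the factor depends only on the level and the power. No logarithm is lost, although the competing tests may use $F_0$ and need only be valid at $F_0$.

Fixed critical values do not have this property. Suppose $F_0$ is strictly concave on its support, and the data come from members of $\mathcal A(F_0,\delta_n)$ with $\delta_n=o(n^{-1/2})$. Then $\sqrt n(F_n-F_0)$ has the same weak limit as under $F_0$, so $S_{n,\infty}\to0$ in probability by the delta method of Beare and Fang (2017). In the last case of Proposition 2, the critical value of Fang (2019) is also, by construction, of larger order than $\sqrt n\,r_n$.

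These results have limits. Theorem 2 is pointwise in $F$. Theorem 3 concerns rates, and does not say that conditioning raises power against every alternative. Theorem 1 makes no claim about the unconditional ordering of the laws of $S_{n,p}$.

## 3 Proofs

We repeatedly use the inequality of Massart (1990): if $U_N$ is a uniform empirical distribution function, then $P(\|U_N-\mathrm{id}\|_\infty\ge t)\le2e^{-2Nt^2}$. We also use the bound
$$\sum_je^{-\theta/t_j}\le\frac{\sum_jt_j}{t}\,e^{-\theta/t}\qquad\text{if }0<t_j\le t\le\theta\text{ for all }j,\tag{6}$$
which holds because $s\mapsto e^{-\theta/s}/s$ increases on $(0,\theta]$.

***Proof of Proposition 1.*** We have $\mathcal MH_x=M$ if and only if $H_x\le M$, with equality at each $v_j$. The inequality says that $M(x_i)\ge i/n$ for all $i$. This is the condition $x_{i_{j-1}+i}\ge v_{j-1}+d_ji/N_j$. Given this, equality at the vertices says that $x_i=0$ for $i\le i_0$ and $x_{i_j}=v_j$ for $j\ge1$. This proves (2), and hence the product form of $Q_M$. Finally,
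$$(M-H_x)(v_{j-1}+d_ju)=h_je_{y^j}(u),\qquad u\in[0,1],$$
and $M-H_x$ vanishes beyond $v_J$. This gives (3). ∎

For later use we record that, for $y\in E_{N,A}$,
$$\|e_y\|_p=\Psi_p(y):=\big\|y_{\lceil N\,\cdot\,\rceil}-\mathrm{id}\big\|_{L^p(0,1)}.\tag{7}$$
Indeed, for $p<\infty$ the $p$th powers of both sides equal
$$\frac1{p+1}\sum_{i=1}^N\Big[\big(y_i-\tfrac{i-1}N\big)^{p+1}-\big(y_i-\tfrac iN\big)^{p+1}\Big],$$
and the case $p=\infty$ follows by taking limits.

***Proof of Lemma 1.*** See Preston (1974), or Section 2 of Karlin and Rinott (1980). ∎

***Proof of Theorem 1.*** In the one-sample problem, let $\mathcal G=\sigma(M)$ and let $g$ be the joint density of the observations. In the independent case, $g(x)=\prod_if(x_i)$, where $f$ is the nonincreasing density of $F$. On the set of increasing vectors, $\xi$ has density
$$\ell(x)=\sum_\sigma g(x_{\sigma(1)},\dots,x_{\sigma(n)}),$$
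where $\sigma$ ranges over permutations. This function is nonincreasing. Partition the increasing vectors according to $(i_1,\dots,i_J)$. On each part, $M$ determines and is determined by the coordinates $x_{i_1},\dots,x_{i_J}$. By Fubini's theorem, the law of $\xi$ given $\mathcal G$ has density proportional to $\ell$ with respect to $Q_M$.

In the two-sample problem, let $\mathcal G$ be generated by $M$ and the pooled order statistics $z_1<\dots<z_{n+m}$. On the event $\xi=x$ we have $X_{(i)}=z_{i+mx_i}$. Given $z$, the probability of this event is therefore proportional to
$$\ell(x)=\prod_{i=1}^nf(z_{i+mx_i}),$$
which is again nonincreasing. So here too the law of $\xi$ given $\mathcal G$ has density proportional to $\ell$ with respect to $Q_M$.

By (2), $\mathcal X_M$ is closed under $\wedge$ and $\vee$. Since $\ell(x)\le\ell(x\wedge y)$, Lemma 1 applies with $\varphi_1\propto\ell\,\mathbf 1_{\mathcal X_M}$ and $\varphi_2\propto\mathbf 1_{\mathcal X_M}$. The reference measure is Lebesgue or counting measure on the coordinates that (2) leaves free. We obtain
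$$\mathrm{Law}(\xi\mid\mathcal G)\preceq Q_M,\tag{8}$$
and averaging given $M$ yields (4). Under uniformity $\ell$ is constant on $\mathcal X_M$, so there is equality. The set $\{x\in\mathcal X_M:Q_M(T\ge T(x))\le\alpha\}$ is an increasing subset of $\mathcal X_M$ with $Q_M$-measure at most $\alpha$. Hence (4) implies (5).

It remains to compute the size under uniformity in the one-sample problem. We have $J=n$ exactly when the first $n$ spacings increase. This event has probability $1/n!$, and on it $\pi_{n,p}=1$. Otherwise $\mathcal X_M$ has positive dimension. By (3) and (7), for $p<\infty$ the statistic is strictly increasing in each free coordinate. For $p=\infty$ it is a maximum of finitely many nonconstant affine functions of these coordinates. In either case it has no atoms under $Q_M$, so $\pi_{n,p}$ is conditionally uniform. ∎

***Proof of Lemma 2.*** We compare $\mu_{N,A}$ with a path rotated at its maximum, as in Spitzer (1956) and Vervaat (1979). Let $V_1,\dots,V_N$ and $W_1,\dots,W_A$ be independent and uniform on $[0,1)$, viewed as a circle. Let $U_N$ and $U_A'$ be their empirical distribution functions, with $U'_\infty=\mathrm{id}$, and put $\Gamma=U_N-U_A'$. Choose uniformly one of the points $V_i$ at which $\Gamma$ is maximal. Let $\tilde y_i$ be the $U_A'$-mass of the arc from that point to the $i$th $V$-point after it. Then $\tilde y\in E_{N,A}$, and the numbers $\tilde y_i-i/N$ are the values of $\max\Gamma-\Gamma$ at the $V$-points. Call the law of $\tilde y$ $\nu$.

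If $A=\infty$, the circular spacings starting from $V_1$ are uniform on a simplex. Cyclic shifts preserve this law, and almost surely exactly one shift has its partial sums in $E_{N,\infty}$. Hence $\nu=\mu_{N,\infty}$.

If $A<\infty$, the order of the $V$s and $W$s is a uniformly random word. Each $y\in E_{N,A}$ arises from $N+A$ pairs consisting of a word and a maximizing position. In each such word the number of maximizing positions is $k(y)=\#\{i:y_i=i/N\}$. Hence $\nu(y)\propto1/k(y)$. Since $k(x\vee y)\le k(y)$, Lemma 1 gives $\mu_{N,A}\preceq\nu$.

For a bound in the other direction, let $E'$ be obtained from $E_{N,A}$ by adding $1/A$ to every coordinate, and let $\mu'$ be uniform on $E'$. If $x\in E_{N,A}$ and $y\in E'$, then $x\wedge y\in E_{N,A}$ and $x\vee y\in E'$. Moreover $k(x\wedge y)=k(x)$, because $y_i>i/N$ for all $i$. Lemma 1 gives $\nu\preceq\mu'$.

The function $\Psi_p$ is nondecreasing on $E_{N,A}\cup E'$, and the translation raises it by at most $1/A$. Thus, for finite or infinite $A$, the variable $\|e_y\|_p$ in the lemma lies stochastically between $\Psi_p(\tilde y)-1/A$ and $\Psi_p(\tilde y)$.

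Part (i) now follows from Massart's inequality and
$$\Psi_\infty(\tilde y)\le\operatorname{osc}\Gamma\le2\|U_N-\mathrm{id}\|_\infty+2\|U'_A-\mathrm{id}\|_\infty .$$

For (ii), $\Psi_p(\tilde y)$ is within $1/N$ of the $L^p(\mathrm dU_N)$-norm of $\max\Gamma-\Gamma$. The process $\sqrt N\,\Gamma$ converges weakly in the uniform norm to $\sqrt{1+\kappa}\,\mathbb B$. Also $U_N\to\mathrm{id}$ uniformly and $\sqrt N/A\to0$. This gives the stated limit.

The functional $b\mapsto\|\max b-b\|_p$ is convex and continuous. Gaussian measures are log-concave, so the distribution function of $\|\max\mathbb B-\mathbb B\|_p$ is log-concave. It is positive on $(0,\infty)$, because $\mathbb B$ charges every uniform ball about zero. It is therefore continuous on $(0,\infty)$. There is no atom at zero because $\mathbb B$ is not constant. ∎

***Proof of Theorem 2.*** Put $w_j=X_{(i_j)}$, with $X_{(0)}=0$. Then $(G_m(w_j),F_n(w_j))=(v_j,i_j/n)$. Each $w_j$ is measurable with respect to the $\sigma$-field $\mathcal G$ in the proof of Theorem 1. The Glivenko–Cantelli theorem and uniform continuity of $F$ give the following fact.

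$(\ast)$ For each $\eta>0$ there is $\eta'>0$ such that, with probability tending to one, every face with $h_j\ge\eta$ has $d_j\ge\eta'$.

We prove (ii) first. Since $H_\xi\to F$ uniformly in probability, $\|M-H_\xi\|_p\to\|\mathcal DF\|_p>0$ in probability. On faces with $h_j<\eta$ we have $M-H_x<\eta$ for all $x\in\mathcal X_M$. There are at most $1/\eta$ other faces, and on these $N_j,A_j\to\infty$ by $(\ast)$. Lemma 2(i) shows that $Q_M(\|M-H_x\|_\infty>\eta)\to0$ in probability. As $\eta$ is arbitrary and $\|\cdot\|_p\le\|\cdot\|_\infty$ on $[0,1]$, (ii) follows.

For (i), let $(a_k,b_k)$ be the maximal open intervals on which $F$ is affine with positive slope, and call the slopes $s_k$. Let $\mathcal J$ be the set of faces $j$ for which $[w_{j-1},w_j]$ is not contained in any $(a_k,b_k)$. We will show that $\xi$ follows $Q_M$ exactly outside $\mathcal J$, and that the faces in $\mathcal J$ are negligible.

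*Step 1: $\max_{j\in\mathcal J}h_j\to0$ in probability, while $\max_jh_j$ is bounded away from zero in probability.*

Let $\kappa=\lim n/m$. By almost sure representation, we may assume that $\sqrt n(F_n-F)\to\mathbb B\circ F$ and $\sqrt n(G_m-\mathrm{id})\to\sqrt\kappa\,\mathbb B'$ uniformly, where $\mathbb B$ and $\mathbb B'$ are independent Brownian bridges. Put $Z_k=\mathbb B\circ F-s_k\sqrt\kappa\,\mathbb B'$. On $[a_k,b_k]$ this is a nondegenerate Brownian motion plus a random affine function. Almost surely, then, no $Z_k$ is concave on $[a_k,b_k]$. Also almost surely, by the local law of the iterated logarithm, there are no $k$ and $\lambda\in\mathbf R$ for which $Z_k(t)-\lambda t$ is maximized over $[a_k,b_k]$ at an endpoint. Fix an outcome with these properties.

Fix $k$ and $\lambda$, and put $\sigma_n=s_k+\lambda/\sqrt n$, which is positive for large $n$. We have $F_n\le M\circ G_m$, with equality at each $w_j$. Hence $F_n-\sigma_nG_m$ is maximized at some $w_j$. Uniformly on $[0,1]$,
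$$\sqrt n\,(F_n-\sigma_nG_m)(t)=Z_k(t)-\lambda t+\sqrt n\,(F(t)-s_kt)+o(1).$$
The function $F(t)-s_kt$ is maximal exactly on $[a_k,b_k]$. Every limit point of the maximizing $w_j$ therefore lies in $[a_k,b_k]$ and maximizes $Z_k(t)-\lambda t$ there. Such points are interior. They approach $a_k$ as $\lambda\to\infty$, and $b_k$ as $\lambda\to-\infty$. Thus, for each $t\in(a_k,b_k)$, both $(a_k,t)$ and $(t,b_k)$ contain some $w_j$ for all large $n$.

Suppose that, along a subsequence, there are faces $j\in\mathcal J$ with $h_j\ge\eta>0$. We may assume that $w_{j-1}\to u$ and $w_j\to v$, so that $F(v)-F(u)\ge\eta$. Over $[w_{j-1},w_j]$, the curve $(G_m,F_n)$ lies below its chord. Hence $F\le L_{[u,v]}F$ on $[u,v]$, and concavity forces $[u,v]\subseteq[a_k,b_k]$ for some $k$. The previous paragraph, with $t=(u+v)/2$, gives $a_k<w_{j-1}<w_j<b_k$ for large $n$. This contradicts $j\in\mathcal J$.

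Suppose next that $\max_jh_j\to0$ along a subsequence. Then the $w_j$ become dense in $[a_k,b_k]$. The points $\big(G_m(w_j),\sqrt n(F_n-s_kG_m)(w_j)\big)$ lie on a concave curve. After a common vertical translation, those with $w_j\in[a_k,b_k]$ are uniformly within $o(1)$ of $(w_j,Z_k(w_j))$. This makes $Z_k$ concave on $[a_k,b_k]$, a contradiction.

*Step 2: $\Xi:=1+\max_jN_j/A_j$ is bounded in probability.*

If $m=\infty$, then $\Xi=1$. Otherwise $N_j/A_j\le(n/m)h_1/d_1$. With $Y_{(m+1)}=1$,
$$\frac{h_1}{d_1}\le\max_{1\le l\le m}\frac{F_n(Y_{(l+1)})}{l/m}\le\sup_{t>0}\frac{F_n(t)}{F(t)}\cdot\sup_{t>0}\frac{F(t)}t\cdot\max_{1\le l\le m}\frac{mY_{(l+1)}}l .$$
The first factor is bounded in probability, by the maximal inequality for the reverse martingale $F_n/F$. The second is finite because $F$ is Lipschitz. The third is bounded in probability, by the exponential representation of uniform order statistics and the strong law of large numbers.

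*Step 3: a coupling.*

The function $\ell$ in the proof of Theorem 1 factorizes over faces. The factor for face $j$ involves only values of $f$ on $[w_{j-1},w_j]$, so it is constant if $j\notin\mathcal J$. Given $\mathcal G$, the blocks $y^j$ of $\xi$ are thus independent, and those with $j\notin\mathcal J$ have law exactly $\mu_{N_j,A_j}$.

Form $\xi^*$ by redrawing the blocks with $j\in\mathcal J$ independently from $\mu_{N_j,A_j}$. Given $\mathcal G$, $\xi^*$ has law $Q_M$. Put $S^*=\sqrt n\|M-H_{\xi^*}\|_p$. For the blocks of $\xi^*$, Lemma 2(i) gives
$$E\big[(\sqrt n\,h_j\|e_{y^j}\|_\infty)^4\mid\mathcal G\big]\le C\,\Xi^2h_j^2 .\tag{9}$$
By (8), the same bound holds for the blocks of $\xi$. Therefore
$$E\big[|S_{n,p}-S^*|^4\mid\mathcal G\big]\le2C\,\Xi^2\sum_{j\in\mathcal J}h_j^2\le2C\,\Xi^2\max_{j\in\mathcal J}h_j .$$
By Steps 1 and 2, there are constants $\epsilon_n\to0$ with $P(|S_{n,p}-S^*|>\epsilon_n)\to0$.

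*Step 4: $\omega_n:=\sup_tP(|S^*-t|\le\epsilon_n\mid\mathcal G)\to0$ in probability.*

The quantity $\omega_n$ is a function of $M$. By Steps 1 and 2 and $(\ast)$, it suffices to treat a deterministic sequence of majorants for which $\Xi$ is bounded and some face $j_0$ has $h_{j_0}$ and $d_{j_0}$ bounded away from zero. Fix $\eta>0$. By Lemma 2(ii) and a subsequence argument, the probability that $\zeta_j$ falls in an interval of vanishing length tends to zero. This holds uniformly over the position of the interval and over faces with $h_j\ge\eta$.

Let $p<\infty$. By (9), $S^*$ is tight, so we may restrict $t$ to a bounded set. Given the blocks other than $j_0$, formula (3) shows that $|S^*-t|\le\epsilon_n$ confines $\zeta_{j_0}$ to an interval of length $O(\epsilon_n^{1/p})$. Hence $\omega_n\to0$.

Let $p=\infty$. By (9), the maximum in (3) over faces with $h_j<\eta$ has fourth moment $O(\eta)$. The term for $j_0$ is bounded away from zero in probability. So the limit superior of the probability that a face with $h_j<\eta$ attains $S^*$ tends to zero with $\eta$. Each of the at most $1/\eta$ remaining terms lies within $\epsilon_n$ of $t$ with vanishing probability, uniformly in $t$. Again $\omega_n\to0$.

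To finish, let $\pi^*$ be the conditional p-value of $S^*$. Given $\mathcal G$, no atom of $S^*$ has mass above $\omega_n$. Thus $\alpha-\omega_n\le P(\pi^*\le\alpha\mid\mathcal G)\le\alpha$ for all $\alpha\in(0,1)$. Moreover $|\pi_{n,p}-\pi^*|\le\omega_n$ whenever $|S_{n,p}-S^*|\le\epsilon_n$. It follows that $\pi_{n,p}$ converges in distribution to the uniform law. ∎

***Proof of Proposition 2.*** Since $e^{-t}\le1/t$, we have $\Lambda_n(\varepsilon)\le1/(n\varepsilon^2)$. This gives $r_n\le\sqrt{2/n}$. An affine piece of mass $h$ gives $\Lambda_n(\varepsilon)\ge e^{-n\varepsilon^2/h}$, and hence $r_n\asymp n^{-1/2}$.

In the rest of this proof, constants may depend on $F_0$. Choose a compact interval on which the density of $F_0$ is bounded and bounded away from zero, and cut it into $k$ equal parts. Each part has mass of order $1/k$. On at least half of them the density varies by $O(1/k)$, so their gap is $O(k^{-2})$. Taking $k$ of order $\varepsilon^{-1/2}$ gives
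$$\Lambda_n(\varepsilon)\ge c_1\varepsilon^{-1/2}\exp(-c_2n\varepsilon^{3/2}),\qquad0<\varepsilon\le1 .$$
This shows that $r_n>0$, and that $r_n\ge(\log n/(6c_2n))^{2/3}$ for large $n$.

Under the assumption on $F_0''$, an interval with gap at most $\varepsilon$ has mass at most $c_3\sqrt\varepsilon$. By (6),
$$\Lambda_n(\varepsilon)\le(c_3\sqrt\varepsilon)^{-1}\exp(-n\varepsilon^{3/2}/c_3)\qquad\text{if }n\varepsilon^{3/2}\ge c_3 .$$
The right side tends to zero at $\varepsilon=(c_3n^{-1}\log n)^{2/3}$. ∎

***Proof of Theorem 3.*** We need two geometric facts. On a compact interval $I$, the concave function $F_0-L_IF_0$ has total variation $2\operatorname{gap}(I)$. Its variation on a subinterval $I'$ is at least $\operatorname{gap}(I')$. This gives (a) below. For (b), cut $I$ into $\lceil2q\rceil\le3q$ pieces of equal variation and take the piece of largest mass.

(a) The gaps of nonoverlapping subintervals of $I$ sum to at most $2\operatorname{gap}(I)$.

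(b) For $q\ge1$, some subinterval $I'$ of $I$ has $\operatorname{gap}(I')\le\operatorname{gap}(I)/q$ and $P_0(I')\ge P_0(I)/(3q)$.

*Part (i).* Put $c_0=1/40000$ and $\gamma=c_0\delta/(6r_n)$. We prove the claim with $c=c_0(\log2)/6$, so that $e^{-c\delta/r_n}=2^{-\gamma}$. We may assume $\gamma>3$, since otherwise there is nothing to prove.

The continuous function $\mathcal DF$ vanishes at zero and at infinity, so it attains its maximum at some $x_0$. On the component $(u,v)$ of $\{\mathcal DF>0\}$ containing $x_0$, $\mathcal MF$ is affine. This component is bounded. Otherwise $\mathcal MF$ would be constant on it, equal to $F(u)$, and could not exceed $F$. Thus
$$F\le L_{[u,v]}F\ \text{ on }[u,v],\qquad L_{[u,v]}F(x_0)-F(x_0)\ge\delta .\tag{10}$$
In particular $\delta\le(x_0-u)/(v-u)<1$.

*Step 1: a partition.*

Put $t_0=0$. As long as $1-F_0(t_k)>\delta$, choose $t_{k+1}$ with $\operatorname{gap}([t_k,t_{k+1}])=\delta$. This is possible because $\operatorname{gap}([t_k,t])$ is continuous in $t$, starts at zero, and tends to $1-F_0(t_k)$. Each such interval has mass at least $\delta$, so the construction stops at some $t_K$ with $K\ge1$. Call these intervals, together with $[t_K,\infty)$, the cells. For a cell $I$, put $\bar h_I=\max\{P_0(I),\delta\}$, and define
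$$\Sigma=\sum_I\exp(-c_0n\delta^2/\bar h_I).$$

Choose $\varepsilon\le2r_n$ with $\Lambda_n(\varepsilon)\le1/2$, and apply (b) to each bounded cell with $q=\delta/\varepsilon\geq1$. The resulting intervals $I'$ have gap at most $\varepsilon$, and
$$\frac{c_0n\delta^2}{\bar h_I}\ge\frac{c_0q}3\cdot\frac{n\varepsilon^2}{P_0(I')}\ge\gamma\,\frac{n\varepsilon^2}{P_0(I')} .$$
So the bounded cells contribute at most $\Lambda_n(\varepsilon)^\gamma$ to $\Sigma$. The unbounded cell has $\bar h_I=\delta$, and contributes no more than any bounded cell. Hence
$$\Sigma\le2\cdot2^{-\gamma}<1/4 .\tag{11}$$

*Step 2: the sampling error on each cell.*

Let $\Omega$ be the event that $\operatorname{osc}_I(F_n-F)\le\delta/20$ for every cell $I$. Fix a cell. Its mass under $F$ is some $\beta\le P_0(I)+4\delta\le5\bar h_I$. Let $N$ be the number of observations in it. Given $N$, the oscillation is at most
$$|N/n-\beta|+2(N/n)\|U_N-\mathrm{id}\|_\infty ,$$
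where $U_N$ is a uniform empirical distribution function. Put $s=\delta/60$. Bernstein's inequality gives
$$P(|N/n-\beta|>s)\le2\exp\big(-ns^2/(11\bar h_I)\big).$$
If $|N/n-\beta|\le s$, then $N\le6n\bar h_I$. In that case Massart's inequality bounds the conditional probability that $(N/n)\|U_N-\mathrm{id}\|_\infty>s$ by $2\exp(-ns^2/(3\bar h_I))$. Summing over cells gives $P_F(\Omega^{\mathrm c})\le4\Sigma$. From now on we work on $\Omega$.

*Step 3: the statistic is large.*

By (10), $\operatorname{gap}([u,v])\le\operatorname{osc}(F-F_0)\le4\delta$. By (a), $[u,v]$ contains at most $8$ cells, so it is covered by at most $10$. Hence $\operatorname{osc}_{[u,v]}(F_n-F)\le\delta/2$, and (10) gives
$$\|\mathcal DF_n\|_\infty\ge L_{[u,v]}F_n(x_0)-F_n(x_0)\ge\delta/2 .$$
Proposition 1 and Lemma 2(i) now yield
$$\pi_{n,\infty}\le2\sum_j\exp\big(-n\delta^2/(8h_j)\big).\tag{12}$$

*Step 4: the faces are small.*

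Suppose a face of $M$ contains $k$ cells. On this face $F_n$ lies below its chord, so the gap of the face is at most the oscillation of $F_n-F_0$ there. By (a),
$$k\delta/2\le4\delta+(k+2)\delta/20 .$$
Thus $k\le9$, and each face overlaps at most $11$ cells.

Each cell $I$ has empirical mass at most $6\bar h_I$. Assign each face to an overlapping cell with the largest value of $\bar h_I$. A face assigned to $I$ then has $h_j\le66\bar h_I$. At most two faces overlap $I$ without being contained in it. The heights of the faces assigned to $I$ therefore sum to at most $(2\cdot66+6)\bar h_I=138\bar h_I$.

By (11), $c_0n\delta^2\ge\bar h_I$, so $138\bar h_I\le n\delta^2/8$. Applying (6) to (12), cell by cell, gives
$$\pi_{n,\infty}\le2\sum_I\exp\big(-n\delta^2/(1104\,\bar h_I)\big)\le2\Sigma .$$
Together with $P_F(\Omega^{\mathrm c})\le4\Sigma$ and (11), this proves (i).

*Part (ii).* We apply the standard second moment method to a weighted mixture of alternatives. Put $\varepsilon=r_n/2$ and $q=\varepsilon/\delta\ge50$. Since $\Lambda_n(\varepsilon)>1/2$, there is a family of intervals as in Definition 2 with $\sum_Ie^{-\lambda_I}>1/2$, where $\lambda_I=n\varepsilon^2/P_0(I)$.

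We have $n\varepsilon\ge12\log n\ge12$. By (6), the intervals with $P_0(I)<12\varepsilon$ contribute at most $e^{-n\varepsilon/12}/(12\varepsilon)\le1/144$ to this sum. Discard them. The remaining intervals satisfy $W:=\sum_Ie^{-\lambda_I}>1/3$.

For each remaining $I$, take $I'$ from (b). Then $\operatorname{gap}(I')\le\delta$ and $P_0(I')\ge P_0(I)/(3q)\ge4\delta$. Let $\tau_I$ be the symmetric tent function of height one supported on the image of $I'$ under $F_0$, and define
$$F_I=F_0-2\delta\,\tau_I\circ F_0 .$$
This function has density $1+\phi_I$ with respect to $P_0$. Here $\phi_I=\mp4\delta/P_0(I')$ on the two halves of $I'$ of equal mass, and $\phi_I=0$ elsewhere. The density is nonnegative, so $F_I\in\mathcal F$. Clearly $\|F_I-F_0\|_\infty=2\delta$. At the point $x$ separating the two halves,
$$\mathcal MF_I(x)\ge L_{I'}F_0(x)\ge F_0(x)-\delta=F_I(x)+\delta .$$
Thus $F_I\in\mathcal A(F_0,\delta)$.

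The $\phi_I$ have $P_0$-mean zero and nonoverlapping supports, and
$$n\int\phi_I^2\,\mathrm dP_0=\frac{16n\delta^2}{P_0(I')}\le\frac{48}q\lambda_I .$$
Give $F_I$ prior weight $\rho_I=e^{-\lambda_I}/W$, and let $R$ be the likelihood ratio of the resulting mixture with respect to $P_0^n$. Using $e^{\theta\lambda}-1\le\theta e^\lambda$ for $\theta\in[0,1]$ and $\lambda\ge0$, we find
$$E_0(R-1)^2=\sum_I\rho_I^2\Big[\Big(1+\int\phi_I^2\,\mathrm dP_0\Big)^n-1\Big]\le\frac{48}q\sum_I\rho_I^2e^{\lambda_I}=\frac{48}{qW}\le\frac{144}q .$$
The total variation distance between the mixture and $P_0^n$ is therefore at most $6/\sqrt q\le9\sqrt{\delta/r_n}$. The average rejection probability of the test over the $F_I$ is at most $\alpha+9\sqrt{\delta/r_n}$, and (ii) follows. ∎
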